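# An Oscillating Schedule for the Tempering-SAEM. Reaching the Global Maximum in Strongly Separated Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract—** The tempering-SAEM is a stochastic approximation EM algorithm in which the latent variables are drawn from a power of their posterior distribution. Experiments suggest that an oscillating temperature frees it from local maxima, but its convergence theorem only concerns stationary points. We prove a global result for Gaussian mixtures with unknown weights, means and covariances. We construct an explicit schedule of temperatures and step sizes which never looks at the observations. From every initialization, it recovers all the clusters with high probability in polynomially many iterations. On a Gaussian sample, the algorithm then converges to the global maximizer of the likelihood under a covariance floor. No extra component, reseeding rule or likelihood comparison is used. The covariances are either spherical, in any dimension, or unrestricted, provided that the cluster centers span the space. The clusters must be polynomially small and the sample polynomially large, with very large exponents, proportional to the dimension in the unrestricted case. We also show that bounded temperatures can leave the algorithm trapped on the same data for an exponentially long time.

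**Index Terms—** Stochastic approximation EM, tempering, Gaussian mixture, global convergence, local maxima.

## 1 Introduction

The EM algorithm [1] and its stochastic versions, the SEM [2] and the SAEM [3], are local methods, whose limit depends on their starting point. An old remedy is to raise the posterior distribution of the latent variables to a power $1/T$. Ueda and Nakano [4] let the temperature $T$ decrease to one, and Naim and Gildea [5] also let it go below one.

Allassonnière and Chevallier [6] brought this idea to the SAEM and made the temperature oscillate. They proved that their *tempering-SAEM* converges toward stationary points of the likelihood. On Gaussian mixtures with unknown covariances, they observed that it often recovers from starting points which defeat the SAEM, and they left the explanation as an open problem. The deterministic counterpart is treated in [7], again with a guarantee of stationarity only.

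Well-separated mixtures are a natural test for this problem. With three components or more, the likelihood can have bad local maxima however large the separation is [8]. In such maxima, several components share a cluster while another component covers several clusters [9]. Global guarantees for EM concern two components with known covariance [10], or use extra spherical components initialized at random [11], [12]. With the exact number of components and unknown variances, the guarantee of [13] is local. Balanov and Bendory [14] recently proved that population EM with free weights converges globally on the real line when the variance is known. They also showed that escaping a saddle can take a time exponential in the squared separation, and that traps reappear in finite samples.

In practice, one often adds moves to the algorithm: components are split and merged [15], or centers are relocated [16], [17]. It is not clear that a temperature can play this role. It is one scalar, common to all components and chosen in advance, and it must repair the wrong part of a fit while preserving the rest.

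We show here that it can. Our schedule depends only on the size of the problem and on one tuning parameter $K$. It succeeds from every initialization on data made of clusters whose weights and mutual distances are at least $1/K$, and whose radii are comparable and polynomially small in $K$. The sample size must be polynomially large in $K$. With spherical covariances, the arrangement of the centers is otherwise arbitrary. With unrestricted covariances, the centers must span the space and the exponents grow with the dimension. To our knowledge, this is the first polynomial-time global guarantee for the tempering-SAEM on mixtures with any number of components and unknown covariances.

The idea of moving a redundant component to a poorly fitted cluster comes from [15]–[17]. What is new is that the tempered sampling step performs this move by itself, in two stages.

- A fast alternation of cold and hot steps makes the sharing of a cluster unstable. Unless the fit is correct, some component loses all its observations.
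- At a suitable high temperature, an emptied component captures exactly one observation with probability not too small. This observation outweighs its whole past, so the component jumps there. It then takes over the cluster if the cluster was poorly fitted.

In Section 2, we describe the schedule and prove that it recovers the clusters of a fixed dataset. Section 3 applies this result to maximum likelihood estimation and shows that high temperatures are necessary. Two technical proofs are given in the appendices.

## 2 Cluster Recovery through an Oscillating Schedule

We fit a mixture of $m$ Gaussians, with parameter $\theta=(\alpha_j,\mu_j,\Sigma_j)_{j\le m}$, to observations $y_1,\dots,y_n\in\mathbb R^d$. The covariances belong to a linear space $\mathcal V$, and we treat two models together.

- In the *full model*, used in [6], $\mathcal V$ contains all symmetric matrices. We set $D=d$.
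- In the *spherical model*, $\mathcal V=\mathbb R I_d$, so each component has its own unknown variance. We set $D=1$.

Let $P$ be the orthogonal projection on $\mathcal V$. Let $\mathcal E$ be the space of symmetric matrices of size $d+1$ whose lower right block lies in $\mathcal V$, with the Frobenius product and norm. Set
$$t(y)=\begin{pmatrix}1&y^\top\\ y&P(yy^\top)\end{pmatrix}\in\mathcal E .$$
We identify $f\in\mathcal E$ with the quadratic polynomial $f(y)=\langle f,t(y)\rangle$.

A *statistic* is a sum $A=\sum_i a_i t(y_i)$ with $a_i\ge0$. It has a weight $\alpha(A)=\sum_i a_i$, a weighted mean $\mu(A)$, and a matrix $\Sigma(A)$, which is the image by $P$ of the weighted covariance. When $\Sigma(A)$ is invertible, we set
$$\rho_A(y)=(y-\mu(A))^\top\Sigma(A)^{-1}(y-\mu(A)),\qquad \ell_A=\log\alpha(A)-\tfrac12\log\det\Sigma(A)-\tfrac12\rho_A .$$
We call $\ell_A\in\mathcal E$ the *score* of $A$. Up to a constant, it is the logarithm of the weighted Gaussian density fitted to $A$.

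### 2.1 The Algorithm and its Schedule

For an $n\times m$ stochastic matrix $\omega$, let $S(\omega)\in\mathcal E^m$ have entries $S_j(\omega)=\frac1n\sum_i\omega_{ij}t(y_i)$. A labeling $z$ is identified with a $0$–$1$ matrix. The state space $\mathcal S$ is the set of all $S(\omega)$. At a state $s$, we write $\ell_j=\ell_{s_j}$ and $\ell(s)=(\ell_j)_{j\le m}$.

One iteration of the tempering-SAEM, with temperature $T$ and step size $\gamma$, reads as follows.

**S-step:** Draw the labels $z_i$ independently, with $\mathbb P(z_i=j)\propto\exp(\ell_j(y_i)/T)$.

**SA-step:** Replace $s$ by $(1-\gamma)s+\gamma S(z)$.

**M-step:** Set $\theta=\theta(s):=(\alpha(s_j),\mu(s_j),\Sigma(s_j))_{j\le m}$.

We allow $T=\infty$, which means uniform labels and makes sense at every state. Remark 2.6 replaces it by a finite value. A first iteration with $\gamma=1$ sends any initial parameter into $\mathcal S$, so we take an arbitrary $s_0\in\mathcal S$ as initialization.

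The algorithm is equivariant under affine maps in the full model, and under similarities in the spherical one. For the analysis, we therefore standardize the data:
$$\frac1n\sum_i t(y_i)=I,$$
where $I$ is the identity of size $d+1$.

#### 2.1.1 Separated Data

Let $K$ be an integer. The indices are partitioned into unknown groups $J_1,\dots,J_g$. Let $U_c=\frac1n\sum_{i\in J_c}t(y_i)$ and $x_c=\mu(U_c)$. We assume the following in standardized coordinates.

**(H1)** We have $2\le g\le m\le K$ and $d\le K$. Moreover, $\alpha(U_c)\ge1/K$ and $|x_c-x_{c'}|\ge1/K$ for all $c\ne c'$.

**(H2)** There is $R\in[e^{-K},K^{-200D}]$ such that $|y_i-x_c|\le R$ for all $i\in J_c$, and $\Sigma(U_c)\ge (R^2/K)I_d$, for every $c$.

**(H3)** We have $K^{500D}\le n\le e^K$.

No distribution is assumed for the data. In the full model, standardization and (H2) force the centers to span $\mathbb R^d$ affinely, so that $g>d$. There is no such restriction in the spherical model.

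#### 2.1.2 Convergence Toward the Correct Partition

Set
$$p=K^{-100D},\quad \beta=K^{12},\quad \varepsilon=K^{-20},\quad L=K^4,\quad \eta=e^{-L},$$
$$\Lambda=n^a,\quad \gamma=\Lambda^{-64},\quad N=\gamma^{-2}\Lambda^{-12},$$
where $a\ge2$ is an absolute integer fixed in Appendix A. A *cycle* is made of five phases.

| Phase | Temperature | Step size |
|---|---|---|
| Heat (one step) | $\infty$ | $p$ |
| Relax ($\nu$ pairs of steps) | $1/\beta$, then $\infty$ | $\frac{\gamma(1-p)}{1-\gamma p}$, then $\gamma p$ |
| Quench (one step) | $1/(5K\beta)$ | $1-\eta$ |
| Seed (one step) | $L/\log n$ | $n\eta$ |
| Grow (one step) | $L$ | $\varepsilon$ |

In each cycle, $\nu$ is uniform on $\{0,\dots,N-1\}$ and independent of everything else. The *schedule* consists of $K^7+1$ cycles, the last of which stops after its Quench. It can be drawn before the data are seen. The names describe what the phases will achieve: each step is an ordinary iteration of the algorithm.

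For a map $\pi$ from groups to components, let $S(\pi)$ be the state that gives the label $\pi(c)$ to all of $J_c$.

**Theorem 2.1 (Recovery from every initialization).** *There are absolute constants $K_0$ and $C$ with the following property. Assume (H1–H3) with $K\ge K_0$, in either model, and let $s_0\in\mathcal S$. The schedule has at most $n^C$ iterations. With probability at least $1-n^{-2}$, its final state is*
$$(1-\eta)S(\pi)+\eta\tilde s$$
*for a one-to-one map $\pi$ and some $\tilde s\in\mathcal S$.*

Thus each group has its own component, which carries the weight, mean and covariance of the group up to an exponentially small error. If $m>g$, the remaining components have total weight at most $\eta$, so the number of groups is also recovered.

The random S-step is needed for such a statement. If it is replaced by its expectation, two components that start equal remain equal under every schedule.

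### 2.2 Escaping Local Maxima

From now on, (H1–H3) hold and $K$ exceeds a large absolute constant. We use freely the bounds
$$R\le p^2,\qquad p^{-5}\le n\le e^K,\qquad |y_i|\le K+1,\qquad \|t(y_i)\|\le2K^2 .$$
The last two follow from $\sum_c\alpha(U_c)|x_c|^2\le d$.

#### 2.2.1 Comparison of Statistics

Write $A\preceq B$ if $\langle f,A\rangle\le\langle f,B\rangle$ for every nonnegative polynomial $f\in\mathcal E$. Such an $f$ is a positive semidefinite matrix, so $\|f\|\le\langle f,I\rangle$. Hence $\|A\|\le\delta$ implies $-\delta I\preceq A\preceq\delta I$. Every state satisfies $0\preceq s_j\preceq I$.

**Lemma 2.2.** *Let $A$ and $B$ be statistics, with $\Sigma(A)$ invertible, and let $b>0$.*

*(i) If $A\preceq bB$, then $\alpha(A)\Sigma(A)\le b\,\alpha(B)\Sigma(B)$ and $\rho_B\le2b\frac{\alpha(B)}{\alpha(A)}(\rho_A+d)$.*

*(ii) If $bI\preceq B\preceq I$, then $\Sigma(B)$ has its eigenvalues in $[b,1/b]$ and $\|\ell_B\|\le5d/b$.*

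*(iii) If $\frac12U_c\preceq B\preceq I$, then $\ell_B\le2K^2-\frac12\rho_B$ everywhere, and $\ell_B(y_i)\ge-6K^2$ for $i\in J_c$.*

*Proof.* (i) Testing against $(y-\mu(B))^\top W(y-\mu(B))$, for positive semidefinite $W\in\mathcal V$, gives the first inequality. Testing against $\rho_B$ and using Jensen's inequality gives $\rho_B(\mu(A))\le bd\,\alpha(B)/\alpha(A)$. The second inequality follows by writing $y-\mu(B)=(y-\mu(A))+(\mu(A)-\mu(B))$.

(ii) We have $b\le\alpha(B)\le1$ and $\alpha(B)|\mu(B)|^2\le d$. By (i), $bI_d\le\alpha(B)\Sigma(B)\le I_d$. The quadratic, linear and constant parts of $\ell_B$ therefore have norms at most $\sqrt d/b$, $\sqrt d/b$ and $2d/b$.

(iii) Here $\alpha(B)\ge1/(2K)$, and by (i) the eigenvalues of $\Sigma(B)$ lie in $[R^2/(2K^2),2K]$. Thus $|\ell_B+\frac12\rho_B|\le2K^2$. On the group $c$, (H2) gives $\rho_{U_c}\le K$, so $\rho_B\le4K(K+d)\le8K^2$ by (i). □

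**Steps at infinite temperature.** For uniform labels $z$, Hoeffding's inequality, applied to each coordinate, shows that
$$\|S_j(z)-I/m\|\le p/m\quad\text{for all }j \tag{1}$$
except with probability $e^{-\sqrt n}$. There are $n^{O(1)}$ such steps. We may therefore draw their labels from the uniform law *conditioned on* (1), at a total cost of at most $n^{-3}$ in probability. We do so throughout. The event (1) is invariant under permutations of the components, so the mean of $S(z)$ is still $u=(I/m,\dots,I/m)$.

After a Heat step, the state belongs to the convex set
$$\mathcal D=\Big\{s\in\mathcal S:\ s_j\succeq\frac p{2m}I\ \text{ for all }j\Big\}.$$

**Three objective functions.** Let $\Phi(s)=\langle\ell(s),s\rangle$. The M-step maximizes the complete log-likelihood, so
$$\Phi(s')\ge\langle\ell(s),s'\rangle\qquad(s,s'\in\mathcal D). \tag{2}$$
By Lemma 2.2(ii), we have on $\mathcal D$
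$$\|\ell_j\|\le10K^2/p,\qquad |\ell_j+\tfrac12\rho_{s_j}|\le K^2/2,\qquad|\Phi|\le K^2. \tag{3}$$

We measure the quality of a map $\pi$ by
$$\Psi(\pi)=\Phi(s^\pi),\qquad s^\pi=(1-p)S(\pi)+pu .$$
Inside a cycle, we use
$$F(s)=\frac{1-p}{n\beta}\sum_i\log\sum_je^{\beta\ell_j(y_i)}+p\langle\ell(s),u\rangle .$$

#### 2.2.2 Oscillation Empties the Redundant Components

Let $\tau_{ij}(s)\propto e^{\beta\ell_j(y_i)}$ be the label probabilities at temperature $1/\beta$. One pair of Relax steps is exactly
$$s\longmapsto s+\gamma(Y-s),\qquad Y=(1-p)S(z)+pS(z^\infty), \tag{4}$$
where $z$ is drawn from $\tau(s)$ and $z^\infty$ is an independent draw at infinite temperature. Since $Y\in\mathcal D$, the chain (4) stays in $\mathcal D$. Its mean field is
$$h(s)=(1-p)S(\tau(s))+pu-s .$$

Define two symmetric operators on $\mathcal E^m$ by
$$\langle f,\Gamma_sf\rangle=\frac1n\sum_i\operatorname{Var}_{j\sim\tau_i(s)}f_j(y_i),\qquad \langle f,G_s^{-1}f\rangle=\sum_j\alpha_j\int f_j^2\,d\mathcal N(\mu_j,\Sigma_j),$$
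and set
$$\kappa(s)=(1-p)\beta\,\max_{f\ne0}\frac{\langle f,\Gamma_sf\rangle}{\langle f,G_s^{-1}f\rangle}.$$
The number $\kappa(s)-1$ is the largest eigenvalue of the Jacobian of $h$. The next lemma, proved in Appendix A, says that the chain spends little time at strongly unstable states.

**Lemma 2.3.** *Start the Relax phase at $s\in\mathcal D$. With probability at least $1-n^{-3}$, its final state $\tilde s$ satisfies*
$$\kappa(\tilde s)<2,\qquad\|h(\tilde s)\|\le1/\Lambda,\qquad F(\tilde s)\ge F(s)-1/\Lambda .$$

Given $\pi$, a component is *active* if it is in the range of $\pi$, and *idle* otherwise. A state is *$\pi$-sorted* if it equals $(1-\eta)S(\pi)+\eta\tilde s$, where $\tilde s\in\mathcal D$ and $\tilde s_j\preceq\frac{2p}mI$ for every idle $j$.

**Proposition 2.4.** *Start from $s\in\mathcal D$. With probability at least $1-2n^{-3}$, Relax and Quench lead to a $\pi$-sorted state, for some $\pi$ with $\Psi(\pi)\ge F(s)-K^{-11}$.*

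*Proof.* Let $\tilde s$ be as in Lemma 2.3, and evaluate all quantities at $\tilde s$. Take $f_j\equiv1$ and $f_l=0$ for $l\ne j$ in the definition of $\kappa$. We get
$$\frac1n\sum_i\tau_{ij}(1-\tau_{ij})\le\frac{4\alpha_j}\beta . \tag{5}$$
Sum over $j$, and note that $\sum_j\tau_{ij}(1-\tau_{ij})\ge1-\max_j\tau_{ij}$. Each group $c$ thus contains an observation at which some component has probability at least $1-4K/\beta$. Call this component $\pi(c)$. At that observation, its score exceeds every other score by at least $3/\beta$.

By (3), a score varies by at most $100K^3R/p\le1/\beta$ within a group. Hence
$$\ell_{\pi(c)}(y_i)\ge\ell_j(y_i)+1/\beta\qquad(i\in J_c,\ j\ne\pi(c)). \tag{6}$$
The Quench step therefore draws the labeling given by $\pi$, except with probability at most $nme^{-5K}\le n^{-3}$.

Let $j$ be idle. By (6), $\tau_{ij}\le1/2$ for all $i$, so (5) gives $\frac1n\sum_i\tau_{ij}\le8\alpha_j/\beta$. By the definition of $h$,
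$$\Big\|\tilde s_j-\frac pmI\Big\|\le\frac{16K^2\alpha_j}\beta+\frac1\Lambda .$$
Looking at the upper left entry, we obtain $\alpha_j\le2p/m$. The right-hand side is then at most $p/m$, so the new state is $\pi$-sorted.

Last, (2) and (6) give $\Psi(\pi)\ge\langle\ell(\tilde s),s^\pi\rangle\ge F(\tilde s)-(\log m)/\beta$. □

Both temperatures are used here. The cold steps make any shared group unstable, which gives (5). The hot steps keep the fitted covariances much larger than the groups, so that all the observations of a group make the same choice in (6).

#### 2.2.3 Heating Relocates an Empty Component

If $\pi$ is not one-to-one, some component covers two groups. Since $g\le m$, some other component is then idle.

**Proposition 2.5.** *Start from a $\pi$-sorted state $s$. Let $s'$, $s''$ and $s'''$ be the states after Seed, Grow and the next Heat.*

*(i) With probability at least $1-n^{-3}$, we have $F(s''')\ge\Psi(\pi)-K^{-11}$.*

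*(ii) If $\pi$ is not one-to-one, then $F(s''')\ge\Psi(\pi)+2/K$ with probability at least $1/(17K^2)$.*

*Proof.* **Step 1: bounds on the scores.** Both $s$ and $s'$ have the form $(1-\delta)S(\pi)+\delta s^*$ with $s^*\in\mathcal S$ and $\delta\le2n\eta$. Lemma 2.2(iii) thus applies to their active components. For an active $j$, we also have
$$\alpha(s'_j)\ge1/(2K),\qquad s'_j\preceq2s_j^\pi . \tag{7}$$

For an idle $j$, we have $s_j=\eta\tilde s_j$ with $\frac p{2m}I\preceq\tilde s_j\preceq\frac{2p}mI$. By Lemma 2.2(i), $\Sigma(s_j)$ has its eigenvalues in $[1/4,4]$ and $\rho_{s_j}(y)\le8(|y|^2+d)$. Therefore
$$|\ell_{s_j}(y_i)+L|\le9K^2\quad\text{for all }i. \tag{8}$$
At $s'$, an idle component has weight at most $2n\eta$ and covariance at least $\frac p{8mn}I_d$, so its score is negative everywhere.

Consequently, at both $s$ and $s'$, the largest score of each observation lies in $[-6K^2,2K^2]$.

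**Step 2: little is lost.** Let $z''$ and $z^\infty$ be the labels drawn in Grow and Heat. Let $\mathcal A$ be the event that, for every $i$, the label $z''_i$ has score at least $-6KL$ at $y_i$ in the state $s'$. By Step 1, given $s'$, this event fails with probability at most $nme^{-5K}\le n^{-3}$.

Write $\ell^\pi=\ell(s^\pi)$. We claim that $\ell^\pi_{z''_i}(y_i)\ge-K^7$ for all $i$ on $\mathcal A$. Let $j=z''_i$.

- If $j$ is idle, then $\ell_j^\pi(y)=\log(p/m)-|y|^2/2$, and the claim is clear.
- If $j$ is active, Lemma 2.2(iii) gives $\rho_{s'_j}(y_i)\le13KL$. By (7) and Lemma 2.2(i), $\rho_{s^\pi_j}(y_i)\le112K^6$. The claim follows from (3).

Now decompose
$$s'''-s^\pi=(1-p)(1-\varepsilon)\big(s'-S(\pi)\big)+(1-p)\varepsilon\big(S(z'')-S(\pi)\big)+p\big(S(z^\infty)-u\big),$$
and take the product with $\ell^\pi$. The first term contributes at least $-p$, by (3) and $\delta\le2n\eta$. The second contributes at least $-2\varepsilon K^7$, by the claim and (3). The third contributes at least $-10K^2p$, by (1) and (3). With (2), we obtain
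$$\Phi(s''')\ge\Psi(\pi)-K^{-12}\quad\text{on }\mathcal A. \tag{9}$$

We can write $s''=S(\omega)$ with $\omega_{i,\pi(c)}\ge1/2$ for $i\in J_c$. With scores evaluated at $s'''$, the definition of $F$, (1) and (3) give
$$F(s''')-\Phi(s''')\ge\frac{1-p}n\sum_{i,j}\omega_{ij}\Big(\max_l\ell_l(y_i)-\ell_j(y_i)\Big)-10K^2p . \tag{10}$$
All the terms of the sum are nonnegative. This proves (i).

**Step 3: a single observation is captured.** Assume that $\pi(c)=\pi(c')=k$ with $c\ne c'$, and fix an idle $j$. The inverse temperature of Seed is $(\log n)/L\le K^{-3}$. By Step 1 and (8), each observation receives the label $j$ with a probability in $[\frac1{2mn},\frac2n]$. So, with probability at least
$$\frac nK\cdot\frac1{2mn}\Big(1-\frac2n\Big)^n\ge\frac1{16K^2},$$
exactly one observation $y_*$ receives this label, and it belongs to the group $c$. On this event,
$$s'_j=\eta\big(t(y_*)+(1-n\eta)\tilde s_j\big).$$
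Its weight lies in $[\eta,2\eta]$. Lemma 2.2(i) and the test polynomial $|y-y_*|^2$ give
$$\Sigma(s'_j)\ge\frac p{8m}I_d,\qquad \operatorname{tr}\Sigma(s'_j)+|\mu(s'_j)-y_*|^2\le\frac{4pK^2}m .$$
On the group $c$, we thus have $\rho_{s'_j}\le72K^2$, and the score is at least $-2L$. On the other groups, $\rho_{s'_j}\ge1/(16pK^4)$, and the score is below $-6KL$.

**Step 4: the component grows.** On $\mathcal A$, Grow gives the label $j$ to no observation outside $J_c$. It gives this label to each observation of $J_c$ with probability at least $1/(8m)$. By Hoeffding's inequality, at least $n/(16K^2)$ observations receive it, except with probability $n^{-3}$. Together with Step 3, all these events occur with probability at least $1/(17K^2)$.

When they do, $B=s'''_j$ has weight at least $K^{-23}$, of which at most $p$ lies outside $J_c$. Since $s'''\in\mathcal D$, we get
$$|\mu(B)-x_c|\le K^{25}p,\qquad \frac p{2m}I_d\le\Sigma(B)\le K^{26}p\,I_d .$$
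In particular, $\rho_B\le8K^{51}p\le1$ on the group $c$, and
$$\ell_B(y_i)\ge\frac d2\log\frac1p-37d\log K\qquad(i\in J_c). \tag{11}$$

**Step 5: it beats the component $k$.** We have $s'''_k\succeq\frac12(U_c+U_{c'})$. Testing against $|y-\mu(s'''_k)|^2$ gives $\operatorname{tr}\Sigma(s'''_k)\ge1/(4K^3)$. Hence the largest eigenvalue of $\Sigma(s'''_k)$ is at least $K^{-5}$. The others are at least $p/(2m)$, and in the spherical model they equal the largest one. In both models,
$$\det\Sigma(s'''_k)\ge K^{-5d}\,p^{\,d-d/D}.$$
Comparing with (11), we find that, at $s'''$ and for $i\in J_c$,
$$\ell_j(y_i)-\ell_k(y_i)\ge\frac d{2D}\log\frac1p-40d\log K=10d\log K\ge10 .$$
The first term on the right of (10) is then at least $4/K$. With (9), this proves (ii). □

#### 2.2.4 Proof of Theorem 2.1

The number of iterations is at most $(K^7+1)(2N+4)=n^{O(1)}$. By Proposition 2.4, the first Quench yields a sorted state, except with probability $2n^{-3}$.

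Consider the passage from a $\pi$-sorted state to the end of the next Quench. Propositions 2.4 and 2.5 give the following.

- **(a)** With probability at least $1-3n^{-3}$, the new state is $\pi'$-sorted with $\Psi(\pi')\ge\Psi(\pi)-2K^{-11}$.
- **(b)** If $\pi$ is not one-to-one, then with probability at least $K^{-3}$ the new state is $\pi'$-sorted with $\Psi(\pi')\ge\Psi(\pi)+1/K$.

Let $\Psi^*$ be the maximum of $\Psi$. Sorted states exist for every $\pi$, as one sees by taking $\tilde s=s^\pi$. So (b) implies
$$\Psi(\pi)\le\Psi^*-1/K\quad\text{whenever $\pi$ is not one-to-one.} \tag{12}$$
The maximum is thus attained at a one-to-one map. By symmetry, it is attained at all of them.

Except with probability $3K^7n^{-3}$, the event in (a) occurs in all $K^7$ passages. The losses then add up to at most $2K^{-4}$. Since $|\Psi|\le K^2$, the gain in (b) can occur at most $3K^3$ times.

As long as no one-to-one map has been reached, each passage produces this gain with conditional probability at least $K^{-3}$. A binomial variable with parameters $K^7$ and $K^{-3}$ is at most $3K^3$ with probability at most $e^{-K^4/8}\le n^{-3}$. Outside an additional event of this probability, a one-to-one map is therefore reached.

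From then on, $\Psi\ge\Psi^*-2K^{-4}$. By (12), all later maps are one-to-one. The failure probabilities, including the cost of conditioning on (1), add up to less than $n^{-2}$. □

**Remark 2.6 (Finite temperatures).** After the first step, all states satisfy $s_j\succeq e^{-2L}I$. If $s_0$ does too, Lemma 2.2(ii) bounds all scores at the observations by $e^{3L}$ in absolute value. Replacing $T=\infty$ by $T=e^{4L}$ then changes the law of the run by at most $n^{O(1)}e^{-L}\le n^{-3}$ in total variation. The theorem holds for this finite schedule as well.

## 3 Application to Maximum Likelihood Estimation

### 3.1 Convergence Toward the Global Maximum

Let the observations now be drawn independently from a mixture $\theta^*$ with $m\ge2$ components and covariances in $\mathcal V$. We use coordinates in which $\mathbb E\,t(y_1)=I$. For an integer $M$, a noise level $\sigma$ and $K=M^3$, we assume the following.

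**(G1)** We have $m,d\le M$. Moreover, $\alpha_c^*\ge1/M$ and $|\mu_c^*-\mu_{c'}^*|\ge1/M$ for all $c\ne c'$.

**(G2)** For all $c$, $(\sigma^2/M)I_d\le\Sigma_c^*\le\sigma^2I_d$, where $e^{-M}\le\sigma\le K^{-201D}$.

**(G3)** We have $K^{500D}\le n\le e^M$.

With free covariances the likelihood is unbounded, and a constraint is needed to define its maximizer (see [18]). We use the set $\Theta_\sigma$ of parameters such that $\Sigma_j\ge\sigma^3I_d$ for all $j$. This floor is far below the true covariances, and the algorithm does not use it.

**Theorem 3.1 (Convergence toward the global maximum).** *Assume (G1–G3), with $M$ larger than an absolute constant. Run the schedule from any initial state, possibly chosen from the sample. Then continue with $T=1$ and the step sizes $1/2,1/3,\dots$ With probability at least $1-1/n$, the likelihood has a unique global maximizer on $\Theta_\sigma$ up to relabeling, and the iterates converge to it.*

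The proof is given in Appendix B. The complete sequences satisfy $T_k\to1$, $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$, as required in [6].

To read the assumptions, fix positive weights, distinct centers and covariance shapes, with centers spanning $\mathbb R^d$ in the full model. Let the noise level tend to zero. A suitable $M$ then exists as soon as $\sigma\le(\log n)^{-C'D}$ and $n\ge(\log\frac1\sigma)^{C'D}$, for an absolute constant $C'$.

### 3.2 Bounded Temperatures Do Not Suffice

The data of Theorem 2.1 do contain deep traps. Suppose that one component starts with all the groups but one.

**Proposition 3.2.** *Assume (H1–H3) with $g=m\ge3$ and $K\ge K_0$. Let $s_0=S(\omega)$ have invertible covariances, with $\omega_{im}=1$ for all $i\notin J_1$. Use any temperatures in $(0,\bar T]$ and any step sizes in $[0,1)$. Stop the run if a covariance degenerates, in the sense that it has an eigenvalue below $e^{-1/R}$. The probability that an observation outside $J_1$ receives a label other than $m$ during the first $k$ iterations is at most*
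$$knm\exp\Big(-\frac1{16K^2R^2\bar T}\Big).$$

*Proof.* Until this happens, $s_m\succeq U_c$ for every $c\ne1$. By Lemma 2.2(iii), $\ell_m\ge-6K^2$ on these groups. Every other component has its mean within $R$ of $x_1$ and a covariance of trace at most $R^2$. Its score on these groups is thus at most $d/(2R)-1/(8K^2R^2)$. The gap between the two scores is at least $1/(16K^2R^2)$, and a union bound concludes. □

This covers the ordinary SAEM. It also covers the damped sinusoid of [6] when its temperatures are positive and its parameters stay fixed as the separation grows. Unless a covariance degenerates, an escape within $k$ iterations requires temperatures of order at least $1/(K^2R^2\log(knm))$.

### 3.3 Discussion and Perspective

For strongly separated mixtures, the question raised in [6] has a positive answer. Temperatures and step sizes chosen in advance are enough to reach the global maximum from every starting point, even when the covariances are learned. The proof also gives a meaning to the oscillations: each cycle keeps the progress already made and has a fair chance of correcting an error.

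The result has clear limits. The exponents were chosen to keep the proofs short and are far too large for practice. Data this well separated can be clustered by elementary methods, so the theorems describe the power of tempering and do not provide a competitive clustering procedure. Our schedule is designed for the proof and uses step sizes of very different orders.

Three questions remain open. Can the separation be reduced to that of the local theory [13]? Can the full model be treated when the centers do not span the space? Can a monotone cooling from infinite temperature, which Proposition 3.2 does not exclude, achieve the same guarantee?

## Appendix A. Proof of Lemma 2.3

That noise drives stochastic algorithms away from unstable points is a classical idea [19], [20]. As in [21], noise is only needed along an unstable direction. Here this holds automatically, because the operator $\Gamma_s$ governs both the instability and the variance of the S-step.

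**Identities.** Up to the Gaussian normalizing constant, the map $A\mapsto\ell_A$ is the inverse of $f\mapsto\int t(y)e^{f(y)}dy$. The derivative of $s\mapsto\ell(s)$ is therefore $G_s$. Moreover, each entry of $G_ss$ is the constant polynomial $1$, so $\langle G_sv,s\rangle=0$ when $v$ is a difference of states. For such a $v$, differentiation gives
$$dF(s)[v]=\langle G_sv,h(s)\rangle,\qquad dh(s)[v]=(1-p)\beta\,\Gamma_sG_sv-v. \tag{13}$$

**Choice of $\Lambda$.** On $\mathcal D$, the weights and the eigenvalues of the covariances lie in $[\frac p{2m},\frac{2m}p]$, and $|\mu_j|^2\le2md/p$. Each score is obtained from $s$ by a fixed number of products, inversions, logarithms and log-determinants, and $\tau$ is a softmax of $\beta\ell$. Hence the following are bounded on $\mathcal D$ by an absolute power of $K/p\le n$:

- the diameter of $\mathcal D$;
- the norms of $G_s$ and $G_s^{-1}$;
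- the norms of $F$, $h$, $\Gamma$ and of their first two derivatives.

We fix $a\ge2$ so that $\Lambda=n^a$ bounds all of them.

**Ascent.** Write the chain (4) as $s_{k+1}=s_k+\gamma(h_k+\xi_k)$, where the index now counts pairs of steps. Here $h_k=h(s_k)$, and the $\xi_k$ are martingale differences of norm at most $\Lambda$. By (13) and Taylor's formula,
$$F(s_{k+1})\ge F(s_k)+\frac\gamma\Lambda\|h_k\|^2+\gamma\,dF(s_k)[\xi_k]-\gamma^2\Lambda^3 . \tag{14}$$
Over $N$ steps, the last terms add up to $\Lambda^{-9}$, and the martingale has variance at most $\Lambda^{-8}$. By Kolmogorov's inequality, $F(s_k)\ge F(s_0)-1/\Lambda$ for all $k\le N$, except with probability $\Lambda^{-4}$.

Taking expectations in (14) and summing, we also get
$$\sum_{k<2N}\mathbb E\|h_k\|^2\le3\Lambda^2/\gamma . \tag{15}$$
Since $\nu$ is uniform, $\mathbb P(\|h_\nu\|>1/\Lambda)\le3\Lambda^4/(\gamma N)=3\Lambda^{-48}$.

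**Instability.** Let $W=\Lambda/\gamma\le N$. We claim that, for every starting point in $\mathcal D$,
$$\kappa(s_0)\ge2\quad\Longrightarrow\quad\sum_{k<W}\mathbb E\|h_k\|^2>\Lambda^{18}. \tag{16}$$
Suppose that $\kappa(s_0)\ge2$ and that the sum is at most $\Lambda^{18}$. Then, for $k\le W$,
$$\mathbb E\|s_k-s_0\|^2\le2\gamma^2W(\Lambda^{18}+\Lambda^2)\le\Lambda^{20}\gamma . \tag{17}$$

Let $f$ attain the maximum in $\kappa(s_0)$, with $\langle f,G_{s_0}^{-1}f\rangle=1$, so that $\|f\|^2\le\Lambda$. It satisfies $(1-p)\beta\,\Gamma_{s_0}f=\kappa(s_0)G_{s_0}^{-1}f$. By (13), it is a left eigenvector of $dh(s_0)$, with eigenvalue $\lambda=\kappa(s_0)-1\in[1,\Lambda]$. Thus $X_k=\langle f,s_k-s_0\rangle$ obeys
$$X_{k+1}=(1+\gamma\lambda)X_k+\gamma\big(\langle f,h_0\rangle+\langle f,\xi_k\rangle+r_k\big),\qquad|r_k|\le\Lambda^2\|s_k-s_0\|^2 .$$
Put $b_k=\gamma(1+\gamma\lambda)^{-k-1}$, so that $\sum b_k\le1$. For a deterministic number $x$,
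$$(1+\gamma\lambda)^{-W}X_W=x+Z+\sum_{k<W}b_kr_k,\qquad Z=\sum_{k<W}b_k\langle f,\xi_k\rangle . \tag{18}$$
By (17), $\mathbb E|\sum b_kr_k|\le\Lambda^{22}\gamma$.

The conditional variance of $\langle f,\xi_k\rangle$ is at least $(1-p)^2\langle f,\Gamma_{s_k}f\rangle/n$. At $s_0$, this equals $(1-p)\kappa(s_0)/(\beta n)\ge2/\Lambda$. By (17), its expectation changes by at most $\Lambda^{12}\sqrt\gamma$. Hence $\mathbb E\langle f,\xi_k\rangle^2\ge1/\Lambda$ for $k<W$.

The first $1/(\gamma\Lambda)$ coefficients $b_k$ are at least $\gamma/e$, so $\mathbb EZ^2\ge\gamma\Lambda^{-3}$. Since $\sum b_k^2\le\gamma$, Azuma's inequality gives $\mathbb EZ^4\le\gamma^2\Lambda^7$. Using $\mathbb EZ=0$ and then Hölder's inequality,
$$2\,\mathbb E|x+Z|\ge\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\sqrt\gamma\,\Lambda^{-8}.$$
As $\gamma=\Lambda^{-64}$ and $(1+\gamma\lambda)^W\ge2^\Lambda$, (18) yields $\mathbb E|X_W|\ge2^{\Lambda-2}\Lambda^{-8}\sqrt\gamma$. But (17) gives $\mathbb E|X_W|\le\Lambda^{11}\sqrt\gamma$. This contradiction proves (16).

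**Conclusion.** Apply (16) at each time $k<N$ by the Markov property, and use (15):
$$\Lambda^{18}\sum_{k<N}\mathbb P(\kappa(s_k)\ge2)\le W\cdot3\Lambda^2/\gamma=3\Lambda^{15}N .$$
So $\mathbb P(\kappa(s_\nu)\ge2)\le3\Lambda^{-3}$. The three failure probabilities add up to less than $n^{-3}$. □

## Appendix B. Proof of Theorem 3.1

We work in the coordinates of Section 3.1, with the groups $J_c$ given by the true labels. We write $q_\theta$ for the mixture density and $\mathbb P_\theta$ for its law.

**The sample is separated.** Let $B_c$ be the ball of center $\mu_c^*$ and radius $4\sqrt M\sigma$. We use the bound $\mathbb P(\chi_d^2\ge2d+3x)\le e^{-x}$ and the standard concentration of binomial variables and Gaussian sample covariances. Except with probability $2n^{-3}$:

- each group lies in its ball;
- $\alpha(U_c)\ge1/(2M)$ and $\Sigma(U_c)\ge\frac{\sigma^2}{2M}I_d$ for all $c$;
- the image by $P$ of the sample covariance lies between $I_d/2$ and $2I_d$.

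Standardizing the sample then distorts distances by a factor of at most $\sqrt2$. So (H1–H3) hold with $R=12\sqrt M\sigma$, and Theorem 2.1 applies.

**Localization of the maximizers.** An exact EM step constrained to $\Theta_\sigma$ computes weighted means and covariances, and raises the eigenvalues below $\sigma^3$ to $\sigma^3$. It does not decrease the likelihood. It takes its values in the compact set $\Theta'$ defined by $|\mu_j|\le K$ and $\sigma^3I_d\le\Sigma_j\le KI_d$. Hence a maximizer exists. Every maximizer is fixed by this step and belongs to $\Theta'$, apart from the irrelevant parameters of components of weight zero.

We now use a standard Hellinger covering argument, as in [22]. On $\bigcup_cB_c$, the Gaussian log-densities are $e^{O(M)}$-Lipschitz in the parameters of $\Theta'$, and there are $O(M^3)$ parameters. Round them to a grid of mesh $e^{-O(M)}$, choosing weights $\alpha'_j\ge(1-\frac1{4n})\alpha_j$. This gives a deterministic family of $e^{O(M^4)}$ mixtures such that each $\theta\in\Theta'$ has a representative $\theta'$ with
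$$q_\theta\le e^{1/n}q_{\theta'}\ \text{ on }\bigcup_cB_c,\qquad\mathbb P_{\theta'}(B_c)\le\mathbb P_\theta(B_c)+\frac1{8M}\ \text{ for all }c .$$

We have $\mathbb P_{\theta^*}(B_c)\ge1/(2M)$. If $\mathbb P_{\theta'}(B_c)\le1/(4M)$ for some $c$, it follows that $\int\sqrt{q_{\theta'}q_{\theta^*}}\le1-1/(50M)$. Markov's inequality then gives
$$\mathbb P\Big(\prod_i\frac{q_{\theta'}(y_i)}{q_{\theta^*}(y_i)}\ge e^{-1}\Big)\le2e^{-n/(50M)} .$$
Take a union bound and recall that $\theta^*\in\Theta_\sigma$. Except with probability $n^{-3}$, every maximizer gives mass at least $1/(8M)$ to every $B_c$.

For each $c$, a maximizer thus has a component of weight at least $1/K$ whose Gaussian gives probability at least $1/K$ to $B_c$. Projecting on its top eigenvector shows that its covariance is at most $K^4\sigma^2I_d$. By Chebyshev's inequality, its mean is within $2K^3\sigma$ of $\mu_c^*$. These components are therefore distinct for distinct $c$. After relabeling, every maximizer satisfies
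$$\alpha_c\ge1/K,\qquad|\mu_c-\mu_c^*|\le2K^3\sigma,\qquad\sigma^3I_d\le\Sigma_c\le K^4\sigma^2I_d\qquad\text{for all }c. \tag{19}$$

**Uniqueness.** Under (19), an observation of $J_c$ has score at least $-K^7/\sigma$ for the component $c$, and at most $-1/(K^6\sigma^2)$ for the others. At temperature one, it receives a wrong label with probability at most $\delta=e^{-1/\sigma}$.

Let $s^\circ=(U_1,\dots,U_m)$ and $\mathcal U=\{s\in\mathcal S:\|s-s^\circ\|\le\sigma^3\}$. For $s\in\mathcal U$, the parameter $\theta(s)$ is within $O(K\sigma^3)$ of $\theta(s^\circ)$, so it satisfies (19). Let $H(s)$ be the mean of $S(z)$ at temperature one. As in (13), its derivative is $\Gamma_sG_s$, where $\Gamma_s$ is now taken at temperature one. On the convex set $\mathcal U$, this derivative has norm at most $\sigma^{-O(1)}\delta\le1/2$.

Let $\hat\theta$ be a maximizer satisfying (19), and let $\hat s$ be the posterior mean of $S(z)$ under $\hat\theta$. Then $\|\hat s-s^\circ\|\le K^3\delta$, so $\hat s\in\mathcal U$. The unconstrained M-step $\theta(\hat s)$ therefore lies in $\Theta_\sigma$, and must equal $\hat\theta$. Hence $\hat s$ is a fixed point of $H$ in $\mathcal U$. There is at most one such point, which proves uniqueness up to relabeling.

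**Convergence.** Let $s_k$, $k\ge0$, be the states of the final stage, and let $e_k=s_k-\hat s$. On the event of Theorem 2.1, after relabeling, $\|e_0\|\le K^3(\eta+\delta)$. As long as $s_k\in\mathcal U$, with $\gamma_k=1/(k+2)$,
$$\mathbb E\big[\|e_{k+1}\|^2\mid s_k\big]\le(1-\gamma_k/2)\|e_k\|^2+\gamma_k^2K^5\delta .$$
Thus $\|e_k\|^2+K^5\delta\sum_{l\ge k}\gamma_l^2$, stopped on leaving $\mathcal U$, is a nonnegative supermartingale. By the maximal inequality, the probability of ever leaving $\mathcal U$ is at most
$$4\sigma^{-6}\big(\|e_0\|^2+K^5\delta\big)\le n^{-3}.$$
On the complementary event, almost surely, $\|e_k\|^2$ converges and $\sum_k\gamma_k\|e_k\|^2$ is finite. Since $\sum_k\gamma_k=\infty$, we get $e_k\to0$, and so $\theta(s_k)\to\hat\theta$. All the failure probabilities add up to less than $1/n$. □
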